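# (Online) Structured Regression from Values Alone: Planar Metrics Have Small Max-Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum margin structured regression fits the optimal path costs of a planner to supervised values. Its convex formulation needs a path with every value, and exact fitting without paths is NP-hard even on planar graphs. We show that a learner can compete with every two-dimensional planner without seeing any path. The reason is a new property of planar metrics: the distance matrix of $n$ vertices in a weighted planar graph of diameter $D$ has max-norm $O(D\log^2 n)$, whereas general graphs can require order $D\sqrt n$. A polynomial-time subgradient method consequently has regret $\tilde O(D\sqrt{nT})$ against the best planar graph and cost map in hindsight. This is optimal up to logarithms, even among algorithms with unlimited computation. We also treat asymmetric costs, surfaces of bounded genus, discounted values and relative error.

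## 1 Introduction

Planning in a large state space is slow, and a good estimate of the cost-to-go makes it faster. Ratliff, Bagnell and Zinkevich (2007) proposed to obtain such an estimate from a two-dimensional planner whose cost map is trained to reproduce the values of the slow planner. Half of this regression problem is convex: no path should be much cheaper than the target value, a fact also used in seismology (Berryman, 1989). The other half, that some path should be about that cheap, is not. Their method, maximum margin structured regression (MMSR), imposes it on a path supplied with the example. MMSR therefore needs these paths, and it optimizes a bound that is loose whenever they are suboptimal for the best cost map.

Removing the paths appears difficult. Fitting edge costs to prescribed distances is NP-hard on a given planar graph (Fekete et al., 1999), and deciding whether a metric comes from any planar graph is also hard (Dhar et al., 2026). Statistical guarantees from travel time tomography assume a smooth medium with unique shortest paths (Tarikere & Zhou, 2023), which rules out typical obstacles. For $n$ states, values of size $D$ and $T$ rounds, two elementary methods remain. A lookup table is efficient but has regret of order $Dn\sqrt T$, so it needs about as many examples as there are start–goal pairs. Exponential weights over the cost maps of a known sparse graph has regret $\tilde O(D\sqrt{nT})$ but takes exponential time.

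We obtain the second rate in polynomial time, without knowing the graph. Our main theorem states that the distances among any $n$ vertices of a weighted planar graph factor exactly as

$$d(s,t)=\langle u_s,v_t\rangle,\qquad \|u_s\|^2,\ \|v_t\|^2=O(D\log^2 n).$$

All planar value functions thus lie in one small, tractable convex set, over which online matrix prediction (Hazan et al., 2012) applies. The learned predictor need not itself be a planner, which is how it avoids the hardness results.

Our work draws on the compression of planar metrics. Li and Parter (2019) showed that the vertices of an unweighted planar graph have $O(k^3)$ patterns of distances to a face of length $k$. Mozes et al. (2022) conjectured $O(k^2)$.¹ For weighted graphs, the known tools include tree covers (Chang et al., 2023) and polynomial bounds on the number of approximate patterns (Li & Parter, 2019; Kluk et al., 2026). These lead to approximate factorizations whose norm grows as the error shrinks. An exponent of three, for example, would give regret of order $n^{1/3}T^{2/3}$. We prove that the exponent is two at every resolution and for arbitrary weights, which is exactly what the factorization requires.

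We first describe the problem, its convex formulation and the algorithm. We then prove the factorization and derive regret and generalization bounds. Finally, we remove the dependence on the diameter and discuss grid planners.

¹ We do not claim the exact quadratic count, Step 2 of Lemma 5.2, as new. It is in essence the bound on weakly separated set systems (Leclerc & Zelevinsky, 1998; Scott, 2005). We also recall a 2026 note of Fredslund-Hansen, Mozes and Weimann settling the conjecture, although we have not verified that reference.

## 2 Structured regression with a planner

Fix a set $S$ of $n\ge2$ states.

**Definition 2.1: Planner.** *A planner is a finite connected simple graph whose vertices include $S$, with a finite nonnegative cost for each direction of each edge. Its value function $d\in\mathbb R^{S\times S}$ gives the least cost $d(s,t)$ of a path from $s$ to $t$. The length of an edge is the larger of its two costs. The planner has radius at most $D$ if some root vertex is joined to every vertex by a path of length at most $D$.*

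Let $\mathcal P(g,D)$ be the set of value functions of planners that have radius at most $D$ and embed in the orientable surface of genus $g$. Planar graphs have $g=0$. The number of vertices outside $S$ is unrestricted. For symmetric costs we may take $D=2\max_{s,t}d(s,t)$, after discarding everything that is not on a shortest path between states.

In round $\tau$ the learner receives a pair $(s_\tau,t_\tau)$ and predicts a number $\hat y_\tau$. It then receives a convex 1-Lipschitz loss $\ell_\tau:\mathbb R\to\mathbb R$. Pairs and losses may be adversarial. The regret against a matrix $A$ is

$$R_T(A)=\sum_{\tau=1}^T\big[\ell_\tau(\hat y_\tau)-\ell_\tau(A_{s_\tau t_\tau})\big].$$

The main example is the $\epsilon$-insensitive loss $\max\{0,|\hat y-y_\tau|-\epsilon\}$, where the target $y_\tau$ may come from a planner of any dimension. The MMSR risk of a cost map is at least this loss, whichever paths are supplied. Our regret bounds therefore also hold with the comparator charged its MMSR risk.

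## 3 Max-norm structured regression

**Definition 3.1: Max-norm.** *For a real or complex matrix $A$, let $\gamma_2(A)$ be the least $B$ such that $A_{st}=\langle u_s,v_t\rangle$ for Hilbert space vectors with $\|u_s\|^2,\|v_t\|^2\le B$.*

This is a norm, familiar from maximum margin matrix factorization (Srebro et al., 2004). Real vectors suffice for real matrices. We use three properties.

* **(N1)** It does not increase on passing to a submatrix or multiplying rows by scalars of modulus one.
* **(N2)** If $A$ vanishes outside a family of blocks that share no rows or columns, then $\gamma_2(A)$ is the largest norm of a block.
* **(N3)** If $|A_{st}|\le b$ and $A$ has at most $k$ distinct rows, or at most $k$ distinct columns, then $\gamma_2(A)\le b\sqrt k$.

For (N2), factor the blocks in orthogonal spaces. For (N3), represent the distinct rows by standard basis vectors and rescale.

Let $S'=\{t':t\in S\}$ be a second copy of $S$. A real matrix $A$ has $\gamma_2(A)\le B$ exactly when some matrix $X$ indexed by $S\cup S'$ satisfies

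$$X\succeq0,\qquad X_{zz}=B\ \text{ for all } z,\qquad X_{st'}=A_{st}. \tag{1}$$

Indeed, take the Gram matrix of the vectors and raise its diagonal to $B$. Minimizing $\sum_\tau\ell_\tau(A_{s_\tau t_\tau})$ subject to (1) is a convex program that mentions neither paths nor a graph.

## 4 Optimization via the subgradient method

Algorithm 1 takes subgradient steps on the matrix logarithm (Tsuda et al., 2005). It is a variant of the method of Hazan et al. (2012), with their projection replaced by a step that shrinks large diagonal entries. Here $E[a,b]$ is the matrix with a single 1 in position $(a,b)$.

**Algorithm 1** Structured regression from values

```
 1: procedure ValueRegression(S, B, η)
 2:     Θ ← 0, a matrix indexed by S ∪ S'
 3:     for τ = 1, ..., T do
 4:         Receive (s, t)
 5:         W ← B exp(−ηΘ),   q ← (W[s,s] + W[t',t']) / 2
 6:         if q ≤ 3B then
 7:             Predict W[s,t']
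 8:             σ ← a subgradient of ℓ_τ at the prediction
 9:             M ← σ (E[s,t'] + E[t',s]) / 2
10:         else
11:             Predict 0
12:             M ← (E[s,s] + E[t',t']) / 2
13:         end if
14:         Θ ← Θ + M
15:     end for
16: end procedure
```

Each round computes three entries of a $2n\times2n$ matrix exponential. Accuracy $B/(10T)$ takes polynomial time and changes the bounds below by $O(B)$, so we analyze exact arithmetic.

## 5 Theoretical results

Throughout, $C$ denotes an absolute constant that may change between occurrences. Functions of $d$ are applied entry by entry.

**Theorem 5.1: Two-dimensional value functions have small max-norm.** *For every $d\in\mathcal P(g,D)$,*

$$\gamma_2(d)\le C(g+1)D\log^2n. \tag{2}$$

*Moreover, for every real $\omega$,*

$$\gamma_2(e^{\mathrm i\omega d}-1)\le C(g+1)|\omega|D\log^2n. \tag{3}$$

The proof cuts the planner into disks with short boundaries. Seen from outside such a disk, the vertices inside behave like points of a two-dimensional square, however irregular the costs are. Section 5.1 proves this, and Section 5.2 turns it into a factorization.

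### 5.1 Distance profiles in a disk

Let $Q$ be a loopless graph that triangulates a closed disk, with costs as in Definition 2.1. Parallel edges are allowed. The *profile* of a vertex $s$ is the function $a_s(p)=d_Q(s,p)$ on boundary vertices $p$. We compare profiles up to additive constants, using the pseudometric

$$\rho(s,s')=\max_p\,(a_s-a_{s'})(p)-\min_p\,(a_s-a_{s'})(p).$$

A *pattern* is a class of vertices at $\rho$-distance zero from each other. A set is *$\epsilon$-separated* if its pairwise distances exceed $\epsilon$.

**Lemma 5.2: Profiles form a two-dimensional set.** *Suppose the boundary cycle has length at most $L$, and let $0<\epsilon\le L$. Every $\epsilon$-separated set for $\rho$ has at most $(32L/\epsilon)^2$ vertices.*

*Proof.* We refine $Q$, count all its patterns, and show that every $\rho$-ball away from the boundary contains many of them.

**Step 0: refinement.** By continuity, assume that all costs are positive rationals. Scale the costs, $L$ and $\epsilon$ so that the costs are integers at least 2 and $\epsilon\ge6$. Subdivide each edge of length $k$ into $k$ edges, dividing each of its two costs into summands in $\{0,1\}$. The boundary now has $m\le L$ edges.

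Inside each inner face, with boundary cycle of $k$ edges, draw $k$ nested copies of that cycle. Join consecutive cycles by a matching and one diagonal per quadrilateral. Join the innermost cycle to a central vertex. All new costs are 1.

No distance changes. A path through the filling that avoids the center projects to a walk of no greater cost on the face boundary. A path through the center costs more than $k$, and hence more than going around.

Since there are now more boundary vertices, $\rho$ can only have grown on the original vertices. It therefore suffices to treat the refined triangulation. Its profiles are integer valued and change by at most 1 along a boundary edge. Adjacent vertices have $\rho\le2$.

**Step 1: profiles do not interlace.** Let $f=a_s-a_{s'}$. There are no boundary vertices $p_1,p_2,p_3,p_4$ in cyclic order with

$$\max\{f(p_1),f(p_3)\}<\min\{f(p_2),f(p_4)\}. \tag{4}$$

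To see this, take shortest paths from $s$ to $p_1,p_3$ and from $s'$ to $p_2,p_4$. The first two connect $p_1$ with $p_3$, and the last two connect $p_2$ with $p_4$. By planarity, the path from $s$ to some $p\in\{p_1,p_3\}$ meets the path from $s'$ to some $p'\in\{p_2,p_4\}$. Exchanging their tails gives

$$a_s(p')+a_{s'}(p)\le a_s(p)+a_{s'}(p').$$

Thus $f(p')\le f(p)$, contradicting (4).

**Step 2: there are at most $7L^2$ patterns.** Number the boundary vertices $0,\dots,m$, identifying $m$ with $0$. Normalize each profile to vanish at $0$. A pattern is then an integer sequence that starts and ends at zero and has increments in $\{-1,0,1\}$. Arrange these sequences in their tree of prefixes.

Fix a position $j$, a height $h$ and two increments $x<y$. We claim that at most one prefix ends at position $j$ with height $h$ and can be continued by both $x$ and $y$.

Suppose two prefixes $P,P'$ do, labelled so that $P(i)>P'(i)$ for some $0<i<j$. Choose a pattern continuing $P$ by $y$ and a pattern continuing $P'$ by $x$. Their difference is zero at $0$ and $j$, and positive at $i$ and $j+1$. In particular $j+1<m$, and these four positions contradict Step 1.

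A node with $k\ge1$ children adds $k-1\le\binom k2$ leaves to the tree. There are $m$ positions, at most $m+1$ heights and three pairs of increments. The number of patterns is therefore at most $1+3m(m+1)\le7L^2$.

**Step 3: balls contain many patterns.** Let $r\ge2$, and suppose $\rho(s,p)>r$ for every boundary vertex $p$. We show that at least $r^2/16$ patterns lie within distance $r$ of $s$. As in area estimates from systolic geometry (Gromov, 1983), we bound the size of each circle around $s$ and sum.

Fix an integer $0\le i<\lfloor r/2\rfloor$. In the subgraph induced by $\{z:\rho(s,z)>2i\}$, let $U$ be the component containing the boundary cycle. Let $Y$ be the component of $Q-U$ containing $s$, and let $Z$ be the set of vertices of $U$ adjacent to $Y$. A vertex outside $U$ with a neighbor in $U$ is within distance $2i$ of $s$. Hence

$$2i<\rho(s,z)\le2i+2\qquad(z\in Z). \tag{5}$$

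The set $Z$ induces a connected subgraph. Indeed, $Y$ and its complement are both connected, so the edges between them form a cycle in the planar dual. No boundary edge is among them, so this cycle visits only triangles. Consecutive edges of the cut share a triangle, and their endpoints in $Z$ are therefore equal or adjacent.

Every path from $s$ to the boundary meets $Z$, so

$$a_s=\min_{z\in Z}\big(d_Q(s,z)+a_z\big). \tag{6}$$

Fix $z_0\in Z$ and put $\Delta=\max_{z\in Z}\rho(z,z_0)$. For each $z\in Z$ there is a constant $c_z$ with $c_z\le a_z-a_{z_0}\le c_z+\Delta$. By (6),

$$c\le a_s-a_{z_0}\le c+\Delta,\qquad c=\min_{z\in Z}\big(d_Q(s,z)+c_z\big).$$

It follows that $\Delta\ge\rho(s,z_0)>2i$. Along some path in $Z$, the function $\rho(z_0,\cdot)$ thus rises from $0$ to more than $2i$ in steps of at most 2. So $Z$ contains at least $i+1$ patterns.

By (5), different values of $i$ give different patterns, all within distance $r$ of $s$. Their number is at least

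$$\tfrac12\lfloor r/2\rfloor\big(\lfloor r/2\rfloor+1\big)\ge r^2/16.$$

**Step 4: packing.** Take an $\epsilon$-separated set and put $r=\epsilon/3$. The balls of radius $r$ about its members are disjoint. By Steps 2 and 3, at most $7L^2/(r^2/16)=1008(L/\epsilon)^2$ members are farther than $r$ from every boundary vertex.

Assign to each remaining member a boundary vertex within distance $r$. These vertices are more than $\epsilon/3$ apart in $\rho$, hence more than $\epsilon/6$ edges apart on the boundary. There are at most $6L/\epsilon$ of them. The total is at most $1014(L/\epsilon)^2$. □

### 5.2 Factoring the value function

The next lemma is a chaining argument (Dudley, 1967). With exponent two, every scale contributes the same amount.

**Lemma 5.3: Chaining for the max-norm.** *Let $A$ have at most $n$ rows and entries of modulus at most $b$. Suppose that for $0<\epsilon\le b$, every set of rows that is $\epsilon$-separated in the supremum norm has size at most $(32b/\epsilon)^2$. Then $\gamma_2(A)\le Cb\log n$.*

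*Proof.* Put $J=\lceil\log_2 n\rceil$ and $\epsilon_j=2^{-j}b$. Let $N_{J+1}$ be the set of all rows, and set $A^{J+1}=A$. For $j=J,\dots,0$, choose a maximal $\epsilon_j$-separated subset $N_j\subseteq N_{j+1}$. Form $A^j$ by replacing each row of $A^{j+1}$ with a nearest member of $N_j$, treating equal rows alike.

The matrix $A^{j+1}-A^j$ has at most $|N_{j+1}|$ distinct rows and entries of modulus at most $\epsilon_j$. By (N3), its norm is at most $64b$ for $j<J$, and at most $\epsilon_J\sqrt n\le b$ for $j=J$. Also $\gamma_2(A^0)\le32b$. Summing proves the lemma. □

*Proof of Theorem 5.1.* It suffices to prove (3), since dividing by $|\omega|$ and letting $\omega\to0$ gives (2). We use a recursive decomposition along shortest paths (Lipton & Tarjan, 1979; Thorup, 2004).

**Triangulation.** Embed the graph in an orientable surface of least genus, so that all faces are disks. All distances are at most $2D$, so capping the costs at $2D$ changes none of them. Add a vertex in each face and join it to every corner of that face at cost $D$ in both directions. This also preserves distances. We obtain a triangulation whose radius and edge lengths are at most $2D$.

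Let $F$ be a shortest-path tree from the root with respect to length. The duals of the edges outside $F$ contain a spanning tree $F^*$ of the dual graph. By Euler's formula, the set $E_0$ of edges used by neither tree has size at most $2g$. This is the tree–cotree decomposition (Eppstein, 2003). The nodes of $F^*$ are triangles, so its degrees are at most three. Assign each state to one incident triangle.

**Pieces.** A *piece* is a subtree $R$ of $F^*$. Write $S(R)$ for the states assigned to it, and call the edges of $F^*$ that leave it its *exits*. Starting from $F^*$, we split pieces until each is a single triangle or holds at most one state. Every piece other than a single triangle will have at most two exits.

To split $R$, let $x_1,x_2$ be the endpoints in $R$ of its exits, with arbitrary nodes standing in for missing exits. Let $z$ be a centroid, meaning that each component of $R-z$ holds at most half of $S(R)$. Let $y$ be the node common to the three paths between $x_1$, $x_2$ and $z$. The children of $R$ are $\{y\}$, $\{z\}$ and the components of $R-\{y,z\}$.

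There are at most seven children. Each component of $R-y$ contains at most one entry of the list $x_1,x_2,z$, so each component of $R-\{y,z\}$ has at most two exits. Splitting occurs on at most $\log_2n$ levels.

**Each child is a disk with a short boundary.** Fix a child $R$, which has between one and three exits. Let $H$ consist of $E_0$, the edges dual to these exits, and the paths in $F$ from all their endpoints to the root. Its total length is at most $(2g+3)\cdot6D$.

The triangles of $R$ make up one face of $H$, and this face is an open disk. To see this, first delete the edges dual to all edges of $F^*$ other than the exits. Triangles merge along trees, so the resulting faces are disks, and one of them corresponds to $R$. Repeatedly deleting non-root vertices of degree one then leaves $H$ and keeps these faces disks.

Cutting along $H$ turns this face into a triangulated closed disk $Q$. Its boundary uses each edge of $H$ at most twice, so it has length at most

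$$L=12(2g+3)D.$$

Choose a copy in $Q$ of each $s\in S(R)$. A state $t\notin S(R)$ is incident to a triangle outside $R$, so it is not in the open face. Writing $\bar p$ for the original of a boundary vertex $p$, we have

$$d(s,t)=\min_{p\in\partial Q}\big(a_s(p)+d(\bar p,t)\big), \tag{7}$$

where $d$ denotes distance in the whole graph. Each term on the right is the cost of a walk from $s$ to $t$. Conversely, a shortest path lifts to $Q$ up to its first vertex in $H$.

**One block.** Consider the block with rows $S(R)$ and columns $S\setminus S(R)$, assuming it is nonempty. Fix a column $t_0$ and define

$$c_s=d(s,t_0),\qquad A_{st}=e^{\mathrm i\omega(d(s,t)-c_s)}-1.$$

By (7), $d(s,t)-d(s',t)$ lies between the minimum and maximum of $a_s-a_{s'}$ for every column $t$, including $t_0$. Therefore

$$|A_{st}-A_{s't}|\le|\omega|\,\rho(s,s').$$

Also $|A_{st}|\le2D|\omega|\le L|\omega|$. Lemmas 5.2 and 5.3, with $b=L|\omega|$, give $\gamma_2(A)\le CL|\omega|\log n$. Now

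$$e^{\mathrm i\omega d(s,t)}-1=e^{\mathrm i\omega c_s}A_{st}+(e^{\mathrm i\omega c_s}-1).$$

By (N1) and (N3), this block of $e^{\mathrm i\omega d}-1$ has norm at most $C(g+1)|\omega|D\log n$.

**All blocks.** Each pair of states either lies within a final piece, or lies in exactly one block $S(R)\times(S(R^+)\setminus S(R))$ with $R$ a child of $R^+$. Number the children of each piece from 1 to 7. Blocks with the same level and child number share no rows or columns, so by (N1) and (N2) their sum obeys the bound for one block. There are at most $7\log_2n$ such sums.

Each final piece holds at most three states. By (N2) and (N3), the pairs within final pieces contribute at most $2\sqrt3\,|\omega|D$. Adding these bounds proves (3). □

### 5.3 Regret bound in the online setting

**Lemma 5.4: Regret on a max-norm ball.** *Let $T\ge4n\log(2n)$ and $\eta=\sqrt{n\log(2n)/T}$. For every real $A$ with $\gamma_2(A)\le B$, Algorithm 1 satisfies*

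$$R_T(A)\le4B\sqrt{nT\log(2n)}.$$

*For smaller $T$, always predicting zero satisfies the same bound.*

*Proof.* Predicting zero has regret at most $|A_{st}|\le B$ per round, which gives the last claim. For the first, take $X$ from (1) and define

$$\Phi(W)=\operatorname{tr}(X\log X-X\log W-X+W).$$

This is nonnegative by Klein's inequality. Since $\operatorname{tr}X=2nB$, its initial value is $\Phi(BI)\le2nB\log(2n)$. The Golden–Thompson inequality and $e^{-x}\le1-x+x^2$ for $|x|\le1$ give

$$\frac{\Phi(W_\tau)-\Phi(W_{\tau+1})}{\eta}\ \ge\ \langle W_\tau-X,M_\tau\rangle-\eta\langle W_\tau,M_\tau^2\rangle. \tag{8}$$

In both branches of the algorithm, $\langle W_\tau,M_\tau^2\rangle\le q/2$.

If $q\le3B$, the first inner product is $\sigma(\hat y_\tau-A_{st})$, which bounds the regret of the round by convexity. The subtracted term is at most $3\eta B/2$.

If $q>3B$, then since $\eta\le1/2$, the right side of (8) is at least $3q/4-B>B$. This bounds the regret of predicting zero.

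Summing over rounds gives $R_T(A)\le2nB\log(2n)/\eta+3\eta BT/2$. □

**Theorem 5.5: Nearly optimal regret without paths.** *There is a polynomial-time learner, given only $S,g,D,T$, such that on every sequence*

$$\sup_{d\in\mathcal P(g,D)}R_T(d)\le C(g+1)D\sqrt{nT}\,\log^{5/2}n. \tag{9}$$

*For $T\ge n$, every learner has expected regret at least $\frac14D\sqrt{(n-1)T}$ against $\mathcal P(0,D)$ on some sequence, even if the graph is known.*

*Proof.* For (9), use the bound (2) as $B$ in Lemma 5.4.

For the lower bound, take a star on $S$ with symmetric costs in $\{0,D\}$. Present each center–leaf pair $k=\lfloor T/(n-1)\rfloor$ times, with absolute loss and independent uniform targets in $\{0,D\}$. Use the zero loss in any remaining rounds.

The learner's expected loss is at least $D/2$ per presentation. By Khintchine's inequality, the better cost for a leaf has expected loss at most $Dk/2-D\sqrt{k/8}$. Sum over the leaves and use $k\ge T/(2(n-1))$. □

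### 5.4 Generalization guarantees

Suppose the examples are drawn independently from an arbitrary distribution, and write $\operatorname{risk}(A)$ for the expected loss of $A$. Lines 5–11 of Algorithm 1 define a prediction for every pair in every round. Let $\bar A$ be the average of these $T$ tables.

Each table is independent of the example in its round. Taking expectations in (9) and applying Jensen's inequality, as in Cesa-Bianchi et al. (2004), gives

$$\mathbb E\,\operatorname{risk}(\bar A)\le\inf_{d\in\mathcal P(g,D)}\operatorname{risk}(d)+C(g+1)D\sqrt{n/T}\,\log^{5/2}n.$$

Thus $O(n\epsilon^{-2}\log^5n)$ values suffice to come within $\epsilon D$ of the best planar planner. No planner is assumed to fit the data.

## 6 Robustness to changes of scale

An error of $\epsilon D$ says little about nearby goals. For symmetric costs, the factorization also holds in a form that does not involve the radius.

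**Theorem 6.1: Discounted and logarithmic values.** *Let $d\in\mathcal P(g,D)$ come from a planner with symmetric costs. For every $\lambda>0$,*

$$\gamma_2(e^{-\lambda d})\le C(g+1)\log^2n, \tag{10}$$

$$\gamma_2\big(\log(1+d)\big)\le C(g+1)\log^2n\,\log\big(n(1+D)\big). \tag{11}$$

*Proof.* We first show that every smooth $\psi$ supported in $[-1,1]$ satisfies

$$\gamma_2(\psi(d))\le C(g+1)\|\psi\|_{C^3}\log^2n. \tag{12}$$

Let $h$ be distance from the root, and put $S_j=\{s\in S:j\le h(s)<j+1\}$. The matrix $\psi(d)$ vanishes outside the blocks $S_j\times S_{j'}$ with $|j-j'|\le1$. These form three families covered by (N2). It therefore suffices to bound the submatrix on $S_j\cup S_{j+1}$.

Delete the vertices with $h\ge j+3$, and put $h'=\max\{h,j-1\}$. In a shortest-path tree from the root, give the edge from a parent $u$ to its child $v$ the new cost $h'(v)-h'(u)$. No cost increases, and the resulting planner has radius at most 4. Call its value function $d'$.

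A path of old cost below 1 from $S_j\cup S_{j+1}$ meets no deleted vertex. The function $h'$ is 1-Lipschitz for the new costs, and every changed edge has an endpoint with $h'=j-1$. Hence a path of new cost below 1 from these states uses no changed edge. It follows that $\min\{d,1\}=\min\{d',1\}$ on these states, so $\psi(d)=\psi(d')$ there.

By Fourier inversion,

$$\psi(d')=\int\hat\psi(\omega)e^{\mathrm i\omega d'}\,d\omega,\qquad|\hat\psi(\omega)|\le C\|\psi\|_{C^3}(1+|\omega|)^{-3}.$$

Integrating (3) proves (12).

For (10), rescale the costs so that $\lambda=1$. Choose a smooth $\chi$ supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. Set

$$\psi_0(y)=e^{-y}\chi(y),\qquad\psi_k(y)=e^{-2^k|y|}\big(\chi(y)-\chi(2y)\big)\quad(k\ge1).$$

Then $e^{-x}=\sum_k\psi_k(2^{-k}x)$ for $x\ge0$. The norms $\|\psi_k\|_{C^3}\le C8^ke^{-2^k/4}$ are summable, so applying (12) to each $2^{-k}d$ proves (10).

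For (11), use

$$\log(1+x)=\int_0^\infty(1-e^{-\lambda x})\,e^{-\lambda}\,\frac{d\lambda}{\lambda}.$$

When $\lambda\le1/(n(1+D))$, property (N3) gives $\gamma_2(1-e^{-\lambda d})\le2\lambda D\sqrt n$, so this range contributes at most 2. Apply (10) on the remaining range. □

By Lemma 5.4, the discounted goal-reaching values $e^{-\lambda d}$ of symmetric planar planners can be predicted with regret $\tilde O(\sqrt{nT})$, uniformly in the discount and the diameter. Predicting $\log(1+d)$ controls relative error, with only logarithmic dependence on $D$.

## 7 Value function approximation

We report no experiments. This section relates the theorems to planners used in practice and marks their limits.

### 7.1 Grid planners

A common planner moves between the eight neighbors of a cell, paying the step length times the mean of the two cell costs. Its diagonals cross, but its metric is planar. Replace each crossing by a vertex joined to each of the four cells $x$ at cost $c(x)/\sqrt2$. Diagonal moves keep their cost, and no other move becomes cheaper. Our results therefore cover arbitrary nonnegative cost maps, including walls and mazes.

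Goal-conditioned values are often modeled as an inner product of a state embedding and a goal embedding (Schaul et al., 2015). Applying the Johnson–Lindenstrauss lemma to (2) shows that embeddings of dimension $O(\epsilon^{-2}\log^5n)$ represent every $d\in\mathcal P(0,D)$ to uniform error $\epsilon D$.

### 7.2 Limits

Two layers already destroy the result. In a $k\times k\times2$ grid, make travel free along the rows of the lower layer and the columns of the upper layer. Give all other horizontal edges cost $D$, and give the vertical edge at $(i,j)$ any cost $c_{ij}\in\{D/4,D/2\}$. Choose one state in each lower row and each upper column, so that $n=2k$.

The radius is at most $D$. The distance from row $i$ to column $j$ is $c_{ij}$, since every other route costs at least $3D/4$. These $k^2$ values are independent, so the argument of Theorem 5.5 forces regret $\Omega(Dn\sqrt T)$ for $T\ge n^2$. A Hadamard pattern for the $c_{ij}$ gives max-norm $\Omega(D\sqrt n)$, because the max-norm of a $k\times k$ matrix is at least its trace norm divided by $k$.

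Our learner generalizes across starts and goals in a fixed state set. Unlike MMSR, it does not transfer to new terrain through features, and it does not output a cost map. We do not know whether the logarithms in (2) are necessary. We also do not know whether (2) extends to every class that excludes a minor, or to planar directed graphs with $D$ replaced by the directed diameter.
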